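# Adaptive structured spinners attain the parameter-counting bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the capacity of the learned layer $HD_L\cdots HD_1$, where $H$ is the $n\times n$ Walsh–Hadamard matrix and the $D_i$ are real diagonal matrices. Bojarski et al. (2017) showed that a three-block spinner can reproduce a layer with $m$ outputs on a $d$-dimensional subspace when $md$ is below roughly $\sqrt n$. Counting parameters shows that $L$ blocks cannot go past $md=Ln$. We prove that this bound is asymptotically attained: $(1+o(1))\,md/n+O(1)$ blocks reproduce every linear map on every subspace, exactly and over the reals. For whole matrices the answer is sharp up to an additive constant. If $n$ is a power of four, every real $n\times n$ matrix is a product of at most $n+5$ blocks, and $n+1$ are necessary. The method also reduces the known bound of $2n-1$ circulant and diagonal factors to $n+8$ for odd prime $n$.

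## 1 Introduction

Much of the memory of a neural network is spent on dense matrices. A common remedy is to replace such a matrix by a product of fixed fast transforms and learned diagonal matrices. It is then natural to ask which dense layers the structured layer can still represent.

Bojarski et al. (2017) posed this question for data of low intrinsic dimension. Given $M\in\mathbb R^{m\times n}$ and a $d$-dimensional subspace $\mathcal L$, they seek a *structured spinner* whose first $m$ rows agree with $M$ on $\mathcal L$. Their Theorem 5 covers $HD_3HD_2HD_1$ with random signs in $D_1,D_2$ and a learned $D_3$. Its failure probability contains the term $(md)^2\exp(-\Omega(n/((md)^2\log^4n)))$, so it is informative only for $md$ below $\sqrt n$. Their experiments learn all the diagonals.

A spinner with $L$ learned diagonals has $Ln$ weights, and agreement on $\mathcal L$ imposes $md$ equations. These are polynomial equations of degree $L$, so having enough unknowns does not guarantee a real solution. Special subspaces or special targets might also be much harder than typical ones. We show that neither difficulty affects the leading term.

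Our contributions are the following.

- The least depth that suffices for all $M$ and $\mathcal L$ is $md/n$, up to a lower-order term (Theorem 1). We also obtain the sharp leading term for targets of any given rank.
- For $m=d=n$ the least depth is $n+O(1)$. It lies between $n+1$ and $n+5$ when $n$ is a power of four (Theorem 2). There is a similar result for circulant matrices (Theorem 3).
- With three blocks, only $D_3$ learned and $m$ a power of two, the capacity is exactly $md=n$ if $D_1,D_2$ are generic. Random signs can lose a logarithmic factor (Theorem 4).

The proofs combine Kerdock sets, a scaling limit and Brouwer's fixed point theorem.

## 2 Related work

Products of diagonal matrices and a fixed transform have mostly been studied for the complex Fourier transform. Müller-Quade et al. (1998) and Schmid et al. (2000) factored matrices into circulant and diagonal ones. Huhtanen and Perämäki (2015) proved that $2n-1$ factors suffice for a generic complex matrix. This is the closest earlier result and the best bound we know of. It supplies the theory for the ACDC layers of Moczulski et al. (2016). Araujo et al. (2020) deduced that $4r+1$ factors approximate any matrix of rank $r$, when $r$ divides $n$. Both bounds are about twice the parameter count or more, and neither gives exact real factorizations.

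The same factor of two appears in optics, where the target and the diagonals are unitary. López Pastor et al. (2021) use $6n+1$ diagonals, and Girouard and Quesada (2025) use $2n+5$. Our diagonals are not unitary, so our results do not apply to that problem.

Recent work on Hadamard spinners treats random diagonals. It includes Gaussian approximation of output coordinates (Ben-Basat et al., 2026; Zilca and Mendelson, 2026) and subspace embeddings (Yang, 2026). It does not address learning several diagonals jointly, which is necessary once $md>n$.

Several of our tools are classical. Kerdock sets give maximal families of mutually unbiased real bases (Kerdock, 1972; Calderbank et al., 1997). Computing in a scaling limit is the idea behind border complexity (Bini, 1980). Lemma 5(a) below is a known fact, a version of which was used by Arsovski (2011). What we add is a way to visit all Kerdock bases at the price of one block each, and to turn the resulting local freedom into global surjectivity without losing a constant factor.

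## 3 The family of deep adaptive spinners

Except in Theorem 3, $n\ge2$ is a power of two. The matrix $H=H_n$ has entries $n^{-1/2}(-1)^{x\cdot y}$, indexed by binary vectors in lexicographic order. Thus $H=H^\top=H^{-1}$ and $H_{ab}=H_a\otimes H_b$. We write $\mathcal D_n$ for the real diagonal matrices, with zeros allowed, and $A_{S,T}$ for a submatrix. The *corner* of a matrix is its upper left $m\times d$ block. All implied constants are absolute, and

$$\varepsilon(x)=\sqrt{(x+2)\log(x+2)}.$$

**Definition 1 (depth).** A *spinner with $L$ blocks* is a matrix $HD_L\cdots HD_1$ with $D_i\in\mathcal D_n$. It *matches* $M\in\mathbb R^{m\times n}$ on $\mathcal L$ if its first $m$ rows agree with $M$ on $\mathcal L$. For $1\le m,d\le n$, let $L^*(n,m,d)$ be the least $L$ such that every $M$ can be matched on every $d$-dimensional subspace with at most $L$ blocks.

**Definition 2 (words).** A *word of cost $c$* is a product $W=D_cHD_{c-1}\cdots HD_0$. Let $\mathcal W_c$ be the set of values of words of cost at most $c$.

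Suppose the $D_a$ are invertible, and let $g_a$ be the product of the factors to the right of $D_a$, with $g_0=I$. Replacing each $D_a$ by $D_a(I+u_a)$, where $u_a\in\mathcal D_n$, gives a word $W(u)$. The *tangent space* of $W$ is the image of the derivative of $W^{-1}W(u)$ at $u=0$. It equals

$$\mathcal T=\sum_{a=0}^c\mathcal T_a,\qquad \mathcal T_a=g_a^{-1}\mathcal D_n\,g_a .$$

If $W$ has cost $c$, then $HW$ is a spinner with $c+1$ blocks.

**Definition 3 (limit cost).** A continuous family of $n\times n$ matrices has *limit cost at most $c$* if, on each compact set of parameters, it is a uniform limit of continuous families with values in $\mathcal W_c$.

Limit cost is subadditive under products. It does not increase under transposition, multiplication by diagonal matrices, continuous reparametrization or locally uniform limits.

### 3.1 The role of signs, perturbations and scalings

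We use the diagonal matrices in three ways. First, their *signs* are chosen so that different blocks act in independent directions.

**Lemma 1.** Let $q\ge4$ be a power of four. In dimension $q$ there is a word of cost $q/2+1$, with $\pm1$ diagonals, whose value is a signed permutation matrix and whose tangent space consists of all symmetric matrices.

Second, *small perturbations* of these signs store the entries of the target. Third, a few *large scalings* magnify the stored entries and suppress everything else.

For disjoint index sets $S,T$, an *$(S,T)$-shear* is a matrix $I+B$ with $B$ supported on $S\times T$. Long narrow shears cost about one block per $n$ entries.

**Lemma 2.** Let $w\le n/2$ be a power of two, let $|T|\le w$, and put $x=|S|w/(n-w)$. The family of $(S,T)$-shears has limit cost at most $x+O(\log(2+x))$.

### 3.2 Putting shears together

For $1\le r\le m\le n$, let $\mathcal N_{m,r}$ be the family of unit lower triangular $n\times n$ matrices whose off-diagonal entries are confined to the upper left $m\times r$ block.

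**Lemma 3.** The family $\mathcal N_{m,r}$ has limit cost at most $(mr-r^2/2)/n+O(\varepsilon(mr/n))$.

Passing from limits to exact equality costs nothing. Let $\Omega_r$ be the set of $m\times d$ matrices of rank $r$ whose first $r$ leading principal minors are nonzero.

**Lemma 4.** Let $F_1,F_2$ be families parametrized by $\Omega_r$, with limit costs at most $c_1,c_2$. Let $\Delta$ be a continuous family of diagonal matrices of rank at most $r$. Suppose that $F_1(Z)\Delta(Z)F_2(Z)$ has corner $Z$ for all $Z\in\Omega_r$. Then every $Z\in\Omega_r$ is the corner of a matrix in $\mathcal W_{c_1+c_2}$.

## 4 Theoretical results

All proofs are in the Supplementary Material.

### 4.1 Fully adaptive setting

**Theorem 1 (capacity).** Let $\mathcal L\subseteq\mathbb R^n$ have dimension $d$, let $m\le n$, and let $1\le r\le\min(m,d)$. Put $\ell=r(m+d-r)/n$.

1. Every $M\in\mathbb R^{m\times n}$ whose restriction to $\mathcal L$ has rank $r$ is matched on $\mathcal L$ by a spinner with at most $\ell+O(\varepsilon(\ell))$ blocks.
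2. Almost every restriction of rank $r$ requires at least $\max\{\ell,\ (n\ell-1)/(n-1)\}$ blocks.

In particular,

$$\frac{md}{n}\ \le\ L^*(n,m,d)\ \le\ \frac{md}{n}+O\!\left(\varepsilon\!\left(\frac{md}{n}\right)\right).$$

**Remark 1.** Take for $n$ the least power of two that is at least $\max(m,d)$, and pad the input with zeros. As $\min(m,d)\to\infty$, every dense $m\times d$ layer is exactly a spinner layer with $(1+o(1))md$ weights.

**Theorem 2 (whole matrices).** We have $n+1\le L^*(n,n,n)\le n+O(1)$. If $n$ is a power of four, then

$$n+1\ \le\ L^*(n,n,n)\ \le\ n+5 .$$

The proof also applies in the setting of Huhtanen and Perämäki (2015).

**Theorem 3 (circulant factors).** If $n$ is an odd prime, every complex $n\times n$ matrix is a product of at most $n+8$ matrices, each circulant or diagonal. Some matrices require at least $n+1$.

### 4.2 Partly random setting

We now return to the model of Bojarski et al., in which only $D_3$ is learned.

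**Theorem 4 (three blocks).** Consider $HD_3HD_2HD_1$, and let $m\le n$ be a power of two.

1. Fix a $d$-dimensional $\mathcal L$. For Lebesgue-almost all $D_1,D_2$, every $M$ can be matched on $\mathcal L$ by a choice of $D_3$ if and only if $md\le n$.
2. Let $D_1,D_2$ have independent uniform signs. Suppose $m\ge2$ and $n=bmd$, with $b$ and $d$ powers of two. For some $M$ and some $d$-dimensional $\mathcal L$, a suitable $D_3$ exists with probability at most $\exp(-d\,(2m)^{-b/2})$.

For example, let $m=2$ and let $b$ be the largest power of two not exceeding $\frac12\log_2n$. The probability in part 2 then tends to zero, although $md\le4n/\log_2n$.

**Remark 2.** These are results about representability. The constructions use diagonal entries of very different magnitudes, and we make no claim about numerical stability or training. We do not know whether the error term in Theorem 1 can always be replaced by $O(1)$.

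## References

- A. Araujo, B. Negrevergne, Y. Chevaleyre, J. Atif (2020). Understanding and training deep diagonal circulant neural networks. *ECAI*.
- B. Arsovski (2011). A proof of Snevily's conjecture. *Israel J. Math.* 182.
- R. Ben-Basat, W. Kuszmaul, M. Mitzenmacher, A. Portnoy, S. Vargaftik (2026). Quantizing with randomized Hadamard transforms: efficient heuristic now proven. arXiv:2605.06014.
- D. Bini (1980). Relations between exact and approximate bilinear algorithms. Applications. *Calcolo* 17.
- M. Bojarski, A. Choromanska, K. Choromanski, F. Fagan, C. Gouy-Pailler, A. Morvan, N. Sakr, T. Sarlos, J. Atif (2017). Structured adaptive and random spinners for fast machine learning computations. *AISTATS*; arXiv:1610.06209.
- A. R. Calderbank, P. J. Cameron, W. M. Kantor, J. J. Seidel (1997). $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.* 75.
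- V. Girouard, N. Quesada (2025). Near-optimal decomposition of unitary matrices using phase masks and the discrete Fourier transform. arXiv preprint.
- M. Huhtanen, A. Perämäki (2015). Factoring matrices into the product of circulant and diagonal matrices. *J. Fourier Anal. Appl.* 21.
- A. M. Kerdock (1972). A class of low-rate nonlinear binary codes. *Information and Control* 20.
- V. López Pastor, J. Lundeen, F. Marquardt (2021). Arbitrary optical wave evolution with Fourier transforms and phase masks. *Optics Express* 29.
- M. Moczulski, M. Denil, J. Appleyard, N. de Freitas (2016). ACDC: a structured efficient linear layer. *ICLR*.
- J. Müller-Quade, H. Aagedal, T. Beth, M. Schmid (1998). Algorithmic design of diffractive optical systems for information processing. *Physica D* 120.
- M. Schmid, R. Steinwandt, J. Müller-Quade, M. Rötteler, T. Beth (2000). Decomposing a matrix into circulant and diagonal factors. *Linear Algebra Appl.* 306.
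- Y. Yang (2026). Subspace embeddings with the rerandomized SRHT. arXiv:2609.13946.
- T. Zilca, G. Mendelson (2026). Approximating uniform random rotations by two-stage structured Hadamard rotations in high dimensions. arXiv:2604.23418.

---

# Supplementary Material

## A.1 Two auxiliary lemmas

A square matrix is *totally nonsingular* if all its square submatrices are invertible. By Jacobi's identity for complementary minors, its inverse is then totally nonsingular too.

**Lemma 5.**

(a) For almost all $D\in\mathcal D_n$, the matrix $HDH$ is totally nonsingular. So is almost every circulant matrix.

(b) Let $C$ be totally nonsingular, and let $X$ be a matrix with $j$ columns and rank $j$. For almost all diagonal $\Lambda$, any $j$ rows of $C\Lambda X$ are linearly independent.

**Proof.** (a) The matrices $HDH$ are exactly the matrices $(t_{x+y})_{x,y}$ with $t$ arbitrary. Each variable occurs at most once in each row and column, as is also true for circulants. Take a square submatrix and a variable $t_s$ that occurs in it, say $e\ge1$ times. The coefficient of $t_s^e$ in the determinant is, up to sign, the minor obtained by deleting those $e$ rows and columns. By induction on size this is a nonzero polynomial.

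(b) By Cauchy–Binet,

$$\det(C\Lambda X)_{S,\cdot}=\sum_{|T|=j}\det C_{S,T}\,\det X_{T,\cdot}\prod_{i\in T}\Lambda_{ii}.$$

The monomials are distinct, and at least one coefficient is nonzero. ∎

From now on $C=HDH$ denotes a fixed totally nonsingular matrix. Both $C$ and $C^{-1}$ lie in $\mathcal W_2$.

**Lemma 6.** Let $F:\mathbb R^p\to\mathbb R^{n\times n}$ be smooth, with $F(0)=I$ and derivative $F'$ at $0$.

(a) Let $S,T$ be disjoint. If $F$ has limit cost at most $c$ and $u\mapsto(F'u)_{S,T}$ is onto, then the $(S,T)$-shears have limit cost at most $c$.

(b) Fix any ordering of the indices. Suppose that $PF$ takes values in $\mathcal W_c$ for an invertible monomial matrix $P$, and that the strictly upper triangular part of $F'u$ takes all possible values. Then the family $PU$, with $U$ unit upper triangular, has limit cost at most $c$.

**Proof.** (a) Choose a linear map $B\mapsto u(B)$ such that $F'u(B)$ agrees with $B$ on $S\times T$. Let $\Gamma$ be diagonal, with entries $\tau$ on $S$, $\tau^{-1}$ on $T$ and $1$ elsewhere, where $\tau\ge1$. Conjugation by $\Gamma$ multiplies the entries in $S\times T$ by $\tau^2$, and all others by at most $\tau$. Taylor's formula gives

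$$\Gamma F(\tau^{-2}u(B))\Gamma^{-1}=I+B+O(1/\tau),$$

where the constant depends only on $F$, the map $u$ and a bound on $B$. Let $\tau\to\infty$.

(b) By the implicit function theorem, the strictly upper triangular part of $F$ has a smooth right inverse near $0$ that sends $0$ to $0$. For $U$ in a compact set and large $\tau$, use it to choose $u$ with $F(u)_{ij}=\tau^{i-j}U_{ij}$ for all $i<j$. Then $F(u)\to I$ uniformly as $\tau\to\infty$.

Put $\Gamma=\operatorname{diag}(\tau^{-i})$. The entries of $\Gamma F(u)\Gamma^{-1}$ are $\tau^{j-i}F(u)_{ij}$, so this matrix tends to $U$ uniformly. Finally, $P\Gamma F(u)\Gamma^{-1}\in\mathcal W_c$, because $P\Gamma P^{-1}$ is diagonal. ∎

## A.2 Proof of Lemma 1

A quadratic form $Q$ over $\mathbb F_2$ is *nondegenerate* if $Q(x+y)+Q(x)+Q(y)=x\cdot By$ with $B$ invertible. We use the following result.

**Fact (Kerdock, 1972; see Calderbank et al., 1997).** For $q=4^j$ with $j\ge1$, there are quadratic forms $Q_1,\dots,Q_{q/2}$ on $\mathbb F_2^{2j}$ such that $Q_a+Q_b$ is nondegenerate whenever $a\ne b$.

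Write $\Sigma_Q=\operatorname{diag}((-1)^{Q(x)})$ and $\Sigma_a=\Sigma_{Q_a}$. A *linear permutation* is a matrix $\Pi:e_x\mapsto e_{Ax}$ with $A$ invertible over $\mathbb F_2$. It satisfies $H\Pi=\Pi'H$, where $\Pi'$ is the linear permutation given by $A^{-\top}$.

**A Gauss sum.** Let $Q$ be nondegenerate and put $Q^*(v)=Q(B^{-1}v)$. Substituting $z\mapsto z+B^{-1}v$ gives

$$\sum_z(-1)^{Q(z)+z\cdot v}=(-1)^{Q^*(v)}\sum_z(-1)^{Q(z)}.$$

The last sum is $\pm\sqrt q$ by Parseval's identity. Since $Q^*(x+y)=Q^*(x)+Q^*(y)+x\cdot B^{-1}y$, we get

$$H\Sigma_QH=\pm\Sigma_{Q^*}H\,\Pi\,\Sigma_{Q^*}\tag{1}$$

for a linear permutation $\Pi$.

**The word.** We choose the diagonals so that

$$g_a=\Theta_a\Pi_aH\Sigma_a\qquad(1\le a\le q/2),\tag{2}$$

with $\Theta_a$ a diagonal sign matrix and $\Pi_a$ a linear permutation. For $a=1$, take $D_0=\Sigma_1$.

Suppose (2) holds for some $a<q/2$. Put $Q=Q_a+Q_{a+1}$ and $D_a=\Pi_a\Sigma_{Q^*}\Pi_a^{-1}\Theta_a$. With $\Pi$ from (1), write $H\Pi_a=\Pi'H\Pi$. Then

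$$g_{a+1}=HD_ag_a=\Pi'H\Pi\,\Sigma_{Q^*}H\Sigma_a=\pm\Pi'\Sigma_{Q^*}(H\Sigma_QH)H\Sigma_a=\pm\Pi'\Sigma_{Q^*}H\Sigma_{a+1},$$

which has the form (2).

For $a=q/2$, take $D_a=\Theta_a$ and $D_{a+1}=I$. The value of the word is $H\Pi_aH\Sigma_a$, a signed permutation matrix.

**The tangent space.** Each $g_a$ is orthogonal, so $\mathcal T$ consists of symmetric matrices. By (1) and (2), for $0\le a<b\le q/2$ all entries of $g_ag_b^{-1}$ are $\pm q^{-1/2}$. Hence, for diagonal $E$ and $E'$,

$$\operatorname{tr}\left(g_a^{-1}Eg_a\,g_b^{-1}E'g_b\right)=\frac{\operatorname{tr}E\ \operatorname{tr}E'}{q}.$$

The traceless parts of $\mathcal T_0,\dots,\mathcal T_{q/2}$ are therefore mutually orthogonal. This gives

$$\dim\mathcal T\ge1+(q/2+1)(q-1)=q(q+1)/2,$$

which is the dimension of the symmetric matrices. ∎

## A.3 Proof of Lemma 2

We first build a word with value $I$ and full tangent space in a smaller dimension $q$. We then lift it to dimension $n$, where it controls one particular rectangle of entries. Finally we move this rectangle to the required position.

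**Step 1: full tangent space.** We claim that for each power of four $q$ there is a word in dimension $q$, of even cost at most $q+2$, with value $I$ and tangent space $\mathbb R^{q\times q}$. For $q=1$, take the word $D_0=1$.

For $q\ge4$, let $W$ be the word of Lemma 1, with value $P$. Put $\Lambda=\operatorname{diag}(1,\dots,q)$ and consider

$$\Lambda^{-1}W(u')^\top\,(P\Lambda P^\top)\,W(u).$$

This word has cost $q+2$ and equals $I$ at $u=u'=0$. Its tangent space contains $E+\Lambda^{-1}E'\Lambda$ for all symmetric $E,E'$. On a pair of positions $(i,j),(j,i)$ with $i\ne j$, these supply the independent vectors $(1,1)$ and $(j/i,i/j)$. The claim follows.

**Step 2: one rectangle.** Let $q\le w$, and put $\alpha=n/w$ and $\beta=w/q$, so that $n=q\alpha\beta$. Index $\mathbb R^q\otimes\mathbb R^\alpha\otimes\mathbb R^\beta$ by triples $(i,y,z)$, with $y,z$ binary vectors. Let $s=\log_2(\alpha\beta)$.

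Replace each diagonal $D_a$ in Step 1 by $D_a\otimes I$. This gives a word in dimension $n$, whose value is $I$ because its cost is even. Its partial products are $g_a\otimes(H_2^a)^{\otimes s}$, so its tangent space is

$$\sum_a\mathcal T_a\otimes\left(H_2^a\mathcal D_2H_2^a\right)^{\otimes s}.\tag{3}$$

Let

$$R=\begin{pmatrix}2&1\\1&2\end{pmatrix}=H_2\operatorname{diag}(3,1)H_2 .$$

Direct computation gives $R^{-1}H_2^a\mathcal D_2H_2^aR=\operatorname{span}(I,\sigma_a)$, where

$$\sigma_a=\begin{pmatrix}5&4\\-4&-5\end{pmatrix}\ \text{for even }a,\qquad \sigma_a=\begin{pmatrix}0&1\\1&0\end{pmatrix}\ \text{for odd }a.\tag{4}$$

Both off-diagonal entries are nonzero. So taking the first column maps $\operatorname{span}(I,\sigma_a)$ onto $\mathbb R^2$, and so does taking the first row.

The matrix $K=I_q\otimes R^{\otimes s}$ and its inverse lie in $\mathcal W_2$. Multiply the lifted word by $K^{-1}$ on the left and by $K$ on the right. Take first columns in the tensor factors of $\mathbb R^\alpha$ and first rows in those of $\mathbb R^\beta$. This shows that the new tangent space, restricted to the rows $(i,y,0)$ and the columns $(j,0,z)$, is

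$$\sum_a\mathcal T_a\otimes\mathbb R^{\alpha\times\beta}=\mathbb R^{q\alpha\times q\beta}.$$

The sets $S_0=\{(i,y,0):y\ne0\}$ and $T_0=\{(j,0,z)\}$ are disjoint and have sizes $q(n/w-1)$ and $w$. By Lemma 6(a), the $(S_0,T_0)$-shears have limit cost at most $q+6$.

**Step 3: any position.** Let $S,T$ be disjoint, with $|S|\le|S_0|$ and $|T|\le|T_0|$. Choose $S_1\subseteq S_0$ and $T_1\subseteq T_0$ of sizes $|S|$ and $|T|$. For $B$ supported on $S_1\times T_1$, put $F(B)=C(I+B)C^{-1}$. Its $(S,T)$ block is

$$C_{S,S_1}\,B_{S_1,T_1}\,(C^{-1})_{T_1,T},$$

and both outer factors are invertible. By Lemma 6(a), the $(S,T)$-shears have limit cost at most $q+10$.

**Step 4: any height.** We have $\lceil x\rceil\le2w$. So $\lceil x\rceil$ is a sum of $O(\log(2+x))$ powers of four $q_i$, each at most $w$. Since $|S|=x(n/w-1)$, we can partition $S$ into sets $S_i$ with $|S_i|\le q_i(n/w-1)$. An $(S,T)$-shear is the product of its $(S_i,T)$ parts. Its limit cost is therefore at most $\sum_i(q_i+10)=x+O(\log(2+x))$. ∎

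## A.4 Proof of Lemma 3

Let $w\le\min(r,n/2)$ be a power of two. Split the first $r$ indices into $t=\lceil r/w\rceil\le2r/w$ consecutive intervals $T_i$ of length $w$, the last possibly shorter. Let $S_i$ consist of the indices after $T_i$ and up to $m$.

Every $N\in\mathcal N_{m,r}$ equals $N_1\cdots N_t$, where $N_i$ has the columns of $N$ on $T_i$ and those of $I$ elsewhere. Each $N_i$ is the product of a unit lower triangular block $A$ on $T_i$, extended by the identity, and an $(S_i,T_i)$-shear. All factors depend continuously on $N$.

**The shears.** We have $\sum_i|S_i|w\le mr-r^2/2+mw$ and $1/(n-w)\le(1+2w/n)/n$. Since $r\le n$, Lemma 2 bounds their total limit cost by

$$\frac{mr-r^2/2}{n}+O\!\left(\frac{mw}{n}+\frac rw\log\Big(2+\frac{mw}n\Big)\right).\tag{5}$$

**The triangular blocks.** Let $\Lambda=\operatorname{diag}(1,\dots,|T_i|)$. The triangular matrix $A\Lambda$ has distinct eigenvalues. Hence $A\Lambda=V\Lambda V^{-1}$ for a unique unit lower triangular $V$, which depends continuously on $A$.

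Adjoin to $T_i$ a disjoint index set of the same size. On their union, Whitehead's identity reads

$$J:=\begin{pmatrix}0&V\\-V^{-1}&0\end{pmatrix}=\begin{pmatrix}I&V\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-V^{-1}&I\end{pmatrix}\begin{pmatrix}I&V\\0&I\end{pmatrix}.$$

Also $J\operatorname{diag}(I,\Lambda)J^{-1}=\operatorname{diag}(A\Lambda,I)$. So each block is a product of diagonal matrices and six shears of size at most $w\times w$. By Lemma 2, the blocks have total limit cost $O(t(1+w^2/n))$, which is absorbed in the error term of (5).

**The choice of $w$.** Put $\lambda=mr/n\le r$. The error term is

$$O\big(\lambda w/r+(r/w)\log(2+\lambda)\big).$$

The available ratios $r/w$ run, in factors of two, from a number at most $2$ up to $r$. We can therefore take $r/w$ within a constant factor of $\sqrt{(\lambda+2)/\log(\lambda+2)}$. The error is then $O(\varepsilon(\lambda))$. ∎

## A.5 Proof of Lemma 4

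Let $\chi(Z)\in\mathbb R^{r(m+d-r)}$ list the entries of $Z$ that lie in the first $r$ rows or the first $r$ columns. If $Z$ has rank at most $r$ and its leading $r\times r$ block is invertible, then $\chi(Z)$ determines $Z$, because the Schur complement vanishes. Thus $\chi$ is a homeomorphism from $\Omega_r$ onto an open set.

Fix $Z_0\in\Omega_r$ and a closed ball of radius $\rho$ around $z_0=\chi(Z_0)$ inside this open set. Over the ball, replace $F_1,F_2$ by continuous approximations with values in $\mathcal W_{c_1},\mathcal W_{c_2}$, and keep $\Delta$. Let $\Phi(z)$ be the corner of the resulting product. It has rank at most $r$. If the approximations are close enough, then $\|\chi(\Phi(z))-z\|\le\rho$ throughout the ball.

The continuous map $z\mapsto z_0+z-\chi(\Phi(z))$ then sends the ball into itself. By Brouwer's theorem it has a fixed point $z$. There $\chi(\Phi(z))=z_0$, and hence $\Phi(z)=Z_0$. ∎

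## A.6 Proof of Theorem 1

Let the columns of $X$ be a basis of $\mathcal L$, let $Y=MX$, and let $A$ consist of the first $m$ rows of $H$. We need a word $W$ with $AWX=Y$.

**Lower bound.** Scalars can be moved between the diagonals. So the targets reached with $L$ blocks form a smooth image of $\mathbb R^n\times(S^{n-1})^{L-1}$. If $L(n-1)+1<r(m+d-r)$, the image of this set under $\chi$ has measure zero, and the same holds for fewer blocks. Almost every target of rank $r$ therefore requires $L(n-1)+1\ge n\ell$. This also gives $L\ge\ell$.

**Reduction to a corner.** Let $E_j$ be the diagonal projection onto the first $j$ coordinates. By Lemma 5(b), choose diagonal $\Lambda,\Lambda'$ such that the first $m$ columns $A_1$ of $A\Lambda C$ and the first $d$ rows $X_1$ of $C\Lambda'X$ form invertible matrices. Take

$$W=\Lambda CE_m\,W'\,E_dC\Lambda'.$$

Then $AWX=Y$ as soon as $W'$ has corner $Z=A_1^{-1}YX_1^{-1}$.

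**Reduction to $\Omega_r$.** Let $C_j$ be the leading $j\times j$ block of $C$. Apply Lemma 5(b) on the left and then on the right. This gives invertible diagonal $\Lambda_1,\Lambda_2$ such that

$$Z'=C_m^{-1}\Lambda_1Z\Lambda_2C_d^{-1}\in\Omega_r .$$

Extend $\Lambda_1,\Lambda_2$ by ones. If $W''$ has corner $Z'$, then $W'=\Lambda_1^{-1}CE_mW''E_dC\Lambda_2^{-1}$ has corner $Z$. The two reductions add $8$ to the cost.

**Conclusion.** Gaussian elimination expresses each matrix of $\Omega_r$ as the corner of $N_1\Delta N_2^\top$. Here $N_1\in\mathcal N_{m,r}$, $N_2\in\mathcal N_{d,r}$, and $\Delta$ is diagonal of rank $r$. All three depend continuously on the matrix. Note that $mr/n\le\ell$ and $dr/n\le\ell$. Lemmas 3 and 4 now give a word $W''$ of cost at most

$$\frac{mr-r^2/2}{n}+\frac{dr-r^2/2}{n}+O(\varepsilon(\ell))=\ell+O(\varepsilon(\ell)).$$

The bounds on $L^*$ follow because $r(m+d-r)\le md$, with equality at $r=\min(m,d)$, and the zero map needs one block. ∎

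## A.7 Proof of Theorem 2

The lower bound is part 2 of Theorem 1 with $r=m=d=n$.

For the upper bound, suppose Lemma 6(b) applies with a monomial matrix $P$ and cost $c$. Every $Z\in\Omega_r$ has a continuous factorization

$$Z=U_1^\top\Delta U_2=(PU_1)^\top\,(P^{-\top}\Delta P^{-1})\,(PU_2),$$

where $U_1,U_2$ are unit upper triangular and the middle factor is diagonal of rank $r$. Lemma 4 gives

$$\Omega_r\subseteq\mathcal W_{2c}.\tag{6}$$

Since the corner is now the whole matrix, this holds for whichever ordering of the indices is used in Lemma 6(b).

**Case 1: $n$ is a power of four.** Symmetric matrices have arbitrary strictly upper triangular parts under every ordering. By Lemma 1, (6) holds for every ordering, with $2c=n+2$.

Let $M$ have rank $r\ge1$. Order the indices so that the first $r$ rows of $HM$ are independent. By Lemma 5(b), $Z=HM\Lambda C\in\Omega_r$ for some invertible diagonal $\Lambda$. Then $HM=ZC^{-1}\Lambda^{-1}\in\mathcal W_{n+4}$, so $M$ is a spinner with at most $n+5$ blocks.

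**Case 2: $n=2q$, with $q$ a power of four.** Theorem 1 covers $n=2$, so assume $q\ge4$.

We first check that $I_q\otimes H_2\in\mathcal W_4$. Let $y$ be a real root of $8y^2+25y+8=0$. In the matrix

$$R\operatorname{diag}(1,y)R=\begin{pmatrix}4+y&2+2y\\2+2y&1+4y\end{pmatrix},$$

the product of the diagonal entries is nonzero and equals minus the product of the off-diagonal entries. Scaling its rows and columns therefore gives $H_2$. Since $I_q\otimes R\in\mathcal W_2$, the claim follows.

Lift the word of Lemma 1 to dimension $n$. Its cost is odd, so its value is $P\otimes H_2$. Multiply it on the left by $I_q\otimes H_2$. We obtain a smooth family $F$ with $F(0)=I$ such that $(P\otimes I)F$ takes values in $\mathcal W_{q/2+5}$. The image $\mathcal S$ of its derivative is given by (3) with $s=1$, where the $\mathcal T_a$ now sum to the space $\mathrm{Sym}_q$ of symmetric matrices. In particular $\mathcal S$ consists of symmetric matrices.

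Put

$$\Lambda=\bigoplus_{i=1}^q\operatorname{diag}(1,i),\qquad G_1=I_q\otimes\operatorname{diag}(1,\tau)R^{-1},\qquad G_2=\Lambda\big(I_q\otimes\operatorname{diag}(\tau,1)R^{-1}\big),$$

and define

$$\widetilde F(u',u)=G_1F(u')^\top G_1^{-1}\,G_2F(u)G_2^{-1}.$$

Conjugation by $P\otimes I$ preserves diagonal matrices and fixes $I_q\otimes R$. So $(P\otimes I)G_1^{-1}G_2(P\otimes I)^\top$ has bounded cost, and $\widetilde F$ takes values in $\mathcal W_{q+O(1)}$. The image of its derivative at $0$ is $G_1\mathcal SG_1^{-1}+G_2\mathcal SG_2^{-1}$.

Let $e_{12},e_{21}$ be the off-diagonal $2\times2$ matrix units. By (4), as $\tau\to\infty$, elements of this image approach any given element of

$$\mathrm{Sym}_q\otimes\operatorname{span}(I,e_{21})\ +\ \Lambda\big(\mathrm{Sym}_q\otimes\operatorname{span}(I,e_{12})\big)\Lambda^{-1}.$$

In this space the $2\times2$ blocks $(i,j)$ with $i\le j$ can be chosen independently. For $i<j$, the available blocks include $I$, $e_{21}$, $\operatorname{diag}(1,i/j)$ and $e_{12}$, which span $\mathbb R^{2\times2}$. For $i=j$, they include $e_{12}$. So this space projects onto the strictly upper triangular matrices.

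Surjectivity is an open condition, so the same is true of the derivative of $\widetilde F$ for some finite $\tau$. Thus (6) holds with $2c=n+O(1)$. The two reductions of Section A.6 finish the proof. ∎

## A.8 Proof of Theorem 3

The lower bound is the dimension count of Section A.6. For the upper bound we work over $\mathbb C$, and replace $H$ by the symmetric matrix $\mathsf F=(n^{-1/2}\omega^{xy})_{x,y\in\mathbb Z_n}$, where $\omega=e^{2\pi i/n}$. The proofs of Lemmas 4, 5(b) and 6(b) are unchanged.

Let $\Sigma=\operatorname{diag}(\omega^{x^2})$ and $h=(n+1)/2$. Completing the square shows that $(\mathsf F\Sigma\mathsf F^{-1})_{xy}$ is a nonzero constant times $\omega^{-(x-y)^2/4}$, with division modulo $n$. Hence

$$\mathsf F\Sigma\mathsf F^{-1}=D'\,\mathsf F\,\Pi\, D'',$$

with $D',D''$ invertible diagonal matrices and $\Pi e_y=e_{y/2}$. This replaces (1). Permutations $e_y\mapsto e_{ky}$ pass through $\mathsf F$, and $J=\mathsf F^2$ is one of them. The induction in Section A.2 therefore gives a word of cost $h+1$ with monomial value, in which $g_a$ is a monomial matrix times $\mathsf F\Sigma^a$ for $1\le a\le h$.

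Its tangent space contains $\Sigma^{-a}K\Sigma^a$ for every circulant $K$. So it contains every matrix whose $(x,x+s)$ entry has the form

$$\sum_{a=1}^hk_{a,s}\,\omega^{a(2xs+s^2)} .$$

For $s\ne0$ the numbers $\omega^{2xs+s^2}$ are distinct. By Vandermonde's determinant, any $h$ entries on each such cyclic diagonal can be prescribed.

Order $\mathbb Z_n$ by distance from $0$, breaking ties arbitrarily. The involution $x\mapsto-x-s$ exchanges the distances of $x$ and $x+s$, and these are equal only for $x=-s/2$. So at most $h$ entries of each cyclic diagonal are strictly upper triangular. Lemma 6(b) applies, and the proof of (6) expresses every matrix of $\Omega_r$ as a word with exactly $n+3$ factors $\mathsf F$.

Write every second $\mathsf F$ as $\mathsf F^{-1}J$ and move the factors $J$ to the right. The word becomes an alternating product of $n+4$ diagonal and circulant matrices, followed by $J^e$ with $e=(n+3)/2$.

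Given $M\neq0$, Lemma 5 provides an invertible circulant $K$ and invertible diagonal $\Lambda_1,\Lambda_2$ with $K\Lambda_1MJ^e\Lambda_2K\in\Omega_r$. Solving for $M$ adds four factors. The powers of $J$ cancel, because conjugation by $J$ preserves diagonal and circulant matrices. ∎

## A.9 Proof of Theorem 4

Let the columns of $X$ be a basis of $\mathcal L$, and put $U=HD_2HD_1X$. Index its rows by pairs $(j,a)$, following $\mathbb R^n=\mathbb R^{n/m}\otimes\mathbb R^m$. The first $m$ rows of $HD_3U$ equal $\sqrt{m/n}\,H_mV$, where row $a$ of $V$ is $\sum_j(D_3)_{(j,a)}U_{(j,a)}$. So the reachable targets form a linear space. This space is all of $\mathbb R^{m\times d}$ exactly when, for each $a$, the $n/m$ rows $U_{(j,a)}$ span $\mathbb R^d$.

**Part 1.** By Lemma 5, for almost all $D_1,D_2$ any $d$ rows of $U$ are independent. The condition then reads $n/m\ge d$.

**Part 2.** Write $\mathbb R^n=\mathbb R^b\otimes\mathbb R^d\otimes\mathbb R^m$ and take $\mathcal L=e_0\otimes\mathbb R^d\otimes e_0$. Then $D_1\mathcal L=\mathcal L$, and $H\mathcal L$ is spanned by the $d$ vectors $v_k=\mathbf 1\otimes e_k\otimes\mathbf 1$.

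Suppose that for some $k$ all $b$ sums $\sum_a(D_2)_{(i,k,a)}$ vanish. Then every coordinate of $HD_2v_k$ with $a=0$ vanishes, so the spanning condition fails for $a=0$. Each sum vanishes with probability $\binom m{m/2}2^{-m}\ge(2m)^{-1/2}$, and all $bd$ sums are independent. The spanning condition therefore holds with probability at most

$$\big(1-(2m)^{-b/2}\big)^d\le\exp\big(-d\,(2m)^{-b/2}\big).$$

There are finitely many choices of signs. Choose $M$ so that $MX$ lies outside all the proper subspaces of reachable targets that they produce. This $M$ can be matched only when the spanning condition holds. ∎
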